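\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RI}{\mathrm{RI}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Ground Truth Bias of the Rand Index by Counting Separated Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{Rand Index} (RI) scores a clustering by the fraction of object pairs
on which it agrees with a ground truth partition. Lei, Bezdek, Romano, Vinh,
Chan and Bailey proved that, for balanced clusterings independent of the ground
truth, the RI falls, stays constant or rises with the number of clusters
according as the quadratic entropy $H_2$ of the ground truth is below, equal to
or above $1$. Their proof passes through a joint entropy and a generalized
variation of information.

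We prove the same theorem by one count, without evaluating the RI. Put all
objects in a single cluster and then cut it into the candidate's clusters.
Among the pairs that are cut, exactly the fraction $H_2/2$ turn into
agreements, and the others turn into disagreements. The net gain is therefore
$H_2-1$ per pair cut, and a balanced candidate with more clusters cuts more
pairs.
\end{abstract}

\begin{keyword}
Rand Index \sep Ground Truth Bias \sep Pair Counting \sep Quadratic Entropy
\end{keyword}

\end{frontmatter}

\section{Introduction}

An external \emph{cluster validity index} (CVI) measures how well a candidate
partition of a data set matches a ground truth partition. One would like
candidates that carry no information about the ground truth to receive equal
scores. The \emph{Rand Index} (RI)~\cite{rand} does not have this property:
among such candidates, its value can depend on the number of clusters. This is
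called NC bias. Lei et al.~\cite{lei} showed that the ground truth decides the
direction of the dependence, and named the effect \emph{ground truth} (GT)
bias. Their main theorem says that the direction is the sign of $H_2-1$, where
$H_2$ is the quadratic entropy of the ground truth.

Two small examples show the effect and its cause. As in~\cite{lei}, the parts
of the ground truth are called \emph{subsets} and the parts of a candidate are
called \emph{clusters}.

\subsection{Example 1 - GT bias on a grid}

Arrange $16$ objects in a $4\times4$ grid, so that there are $120$ pairs. Take
two candidates: the left and right halves of the grid, and its four columns.
Form a ground truth by grouping whole rows. Every cluster then contains the
subsets in the same proportions as the entire grid does, so both candidates are
independent of the ground truth. Table~\ref{tb:grid} lists three such ground
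truths. The RI prefers two clusters for the first, is indifferent for the
second, and prefers four clusters for the third.

\begin{table}[ht]
\centering
\caption{RI values on the $4\times4$ grid. The single cluster is included for
reference.}
\label{tb:grid}
\begin{tabular}{|l|c|c|c|c|}
\hline
Subset sizes & $H_2$ & Single cluster & Two halves & Four columns\\
\hline
$12,4$    & $3/4$ & $72/120$ & $56/120$ & $48/120$\\
$8,8$     & $1$   & $56/120$ & $56/120$ & $56/120$\\
$4,4,4,4$ & $3/2$ & $24/120$ & $56/120$ & $72/120$\\
\hline
\end{tabular}
\end{table}

\subsection{Example 2 - Gains and losses from a cut}

Start with the whole grid as one cluster and cut it into columns. Between any
two columns, $16$ pairs are cut. The first ground truth keeps
$3\cdot3+1\cdot1=10$ of these together and separates the other $6$. Thus $6$
agreements are gained and $10$ are lost. Over the six pairs of columns the net
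change is $-24$, which is the drop from $72$ to $48$ in Table~\ref{tb:grid}.
For the second ground truth the gains and losses between two columns are $8$
and $8$, and for the third they are $12$ and $4$.

The purpose of this article is to show that this count proves the general
theorem. Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of~\cite{lei}, including its neutral case and
for every number of objects, directly from the definitions. No entropy identity
or closed formula for the RI is used.
\item The proof explains the threshold: $H_2=1$ holds exactly when half of the
pairs that the candidate separates are separated correctly.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:notation}
fixes notation and definitions. Section~\ref{sec:bias} states the theorem and
compares the proof with earlier arguments. Section~\ref{sec:conclusions}
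concludes. The proofs are in~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

We group earlier results under the three headings used in~\cite{lei}.

\paragraph{\textbf{General Bias}}
Hubert and Arabie~\cite{hubert} used the expected RI of random partitions with
fixed cluster sizes to correct the index for chance. Gates and Ahn~\cite{gates}
treated further random models, and Sundqvist et al.~\cite{sundqvist} treated
the model in which the labels of different objects are sampled independently.
These are results about averages over random partitions. The theorem considered
here concerns the exact RI of two fixed partitions. For fixed partitions,
Chac\'on~\cite[Section~2.2]{chacon} reviews the classical sum-of-squares
formula for $1-\RI$, to which we return in Section~\ref{subsec:compare}.

\paragraph{\textbf{NC Bias}}
Milligan and Cooper~\cite{milligan} observed experimentally that the RI usually
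favours more clusters. G\"osgens et al.~\cite[Section~4.6]{gosgens} argued that
the variable behind such biases is the number of pairs separated by the
candidate. We take this choice of variable from them.

Our other ingredients also have precedents. Sundqvist et
al.~\cite[Lemma~4]{sundqvist} count the pairs between two clusters to find the
effect of a merge on their modified RI. Warrens and van der Hoef~\cite{warrens}
use the fraction of separated pairs that are correctly separated as one of four
components of the RI. Scoring a cut by the agreements it gains and loses is
familiar from correlation clustering~\cite{bansal}. Reading a sum of squared
proportions as the chance that two objects share a class is the idea behind
Simpson's index~\cite{simpson}.

\paragraph{\textbf{GT Bias}}
The notion of GT bias and the theorem proved here are due to Lei et
al.~\cite[Theorem~1]{lei}. The closest later result is that of G\"osgens et
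al.~\cite[Section~4.6]{gosgens}. They differentiate the expected RI of a
randomly permuted candidate, and find that the direction of the bias depends on
whether the ground truth keeps more than half of all pairs together. Their
hypothesis and their threshold both differ from those of~\cite{lei}, as
Section~\ref{subsec:random} explains. We have not found the proof given below
in earlier work.

\section{Notation and Definitions}\label{sec:notation}

\subsection{Notation}

Let $S$ be a set of $N\ge2$ objects. The ground truth
$U_{GT}=\{u_1,\dots,u_r\}$ and a candidate $V=\{v_1,\dots,v_c\}$ are partitions
of $S$ into nonempty parts. The candidate is \emph{balanced} if every cluster
has $N/c$ objects. With $p_i=|u_i|/N$, the \emph{quadratic entropy} of the
ground truth is
\begin{equation}\label{eq:entropy}
H_2(U_{GT})=2\Bigl(1-\sum_{i=1}^r p_i^2\Bigr).
\end{equation}

A \emph{pair} is a set of two distinct objects. A partition \emph{separates} a
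pair if the two objects lie in different parts, and $d(V)$ denotes the number
of pairs that $V$ separates. A pair is an \emph{agreement} if it is separated
by both of $U_{GT}$ and $V$ or by neither. Writing $A(V)$ for the number of
agreements, the Rand Index is
\[
\RI(U_{GT},V)=A(V)\Big/\binom N2 .
\]

\subsection{Definitions}

\begin{definition}\label{def:independent}
The partitions $U_{GT}$ and $V$ are \emph{statistically independent} if the
subset and the cluster of a uniformly chosen object are independent, that is,
\begin{equation}\label{eq:independent}
|u_i\cap v|=p_i\,|v|\qquad\text{for every $i$ and every cluster $v\in V$.}
\end{equation}
\end{definition}

This is the sense in which independence is used in~\cite{lei}, where the joint
distribution of two partitions is given by the proportions $|u_i\cap v_j|/N$.

\begin{definition}
Fix a ground truth and a set $CP$ of candidates with different numbers of
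clusters. The RI has \emph{NCdec}, \emph{NCneu} or \emph{NCinc} bias if its
value on $CP$ is, respectively, a strictly decreasing, constant or strictly
increasing function of the number of clusters.
\end{definition}

\begin{definition}
The RI has \emph{GT bias} if there are two ground truths for which its type of
NC bias is different.
\end{definition}

For instance, the three rows of Table~\ref{tb:grid} show NCdec, NCneu and NCinc
bias on one and the same set of candidates.

\section{Ground Truth Bias of the Rand Index}\label{sec:bias}

We first state the theorem. We then compare its proof with earlier arguments
and comment on the independence hypothesis.

\subsection{Quadratic Entropy and Separated Pairs}

\begin{theorem}[Lei et al.~\cite{lei}]\label{thm:main}
Let $U_{GT}$ be any ground truth. Let $CP$ be a set of balanced candidates with
different numbers of clusters, each statistically independent of $U_{GT}$.
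Then:
\begin{enumerate}
\item if $H_2(U_{GT})<1$, the RI has NCdec bias;
\item if $H_2(U_{GT})=1$, the RI has NCneu bias;
\item if $H_2(U_{GT})>1$, the RI has NCinc bias.
\end{enumerate}
All three cases occur, so the RI has GT bias.
\end{theorem}

The proof compares every candidate with the single cluster $\{S\}$, so the
candidates need not refine one another. Balance is needed only to ensure that
more clusters separate more pairs. Without it, the same count gives the
following statement.

\begin{corollary}\label{cor:unbalanced}
If $V$ and $V'$ are any two partitions, each statistically independent of
$U_{GT}$, then
\[
\RI(U_{GT},V')-\RI(U_{GT},V)
=\bigl(H_2(U_{GT})-1\bigr)\,\frac{d(V')-d(V)}{\binom N2}.
\]
\end{corollary}

This identity can also be deduced from the formulas in~\cite{lei}; our
contribution is its proof. Corollary~1 and Theorems~2--4 of~\cite{lei} are
obtained there from Theorem~\ref{thm:main} by finding the sign of
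$\sum_i p_i^2-\frac12$, so they too no longer depend on entropy identities.

\subsection{Comparison with Earlier Arguments}\label{subsec:compare}

The proof in~\cite{lei} introduces the joint quadratic entropy of two
partitions and the associated variation of information $VI_2$. It expands
$VI_2$ in the entries of the contingency table, and uses the formulas for the
pair counts to identify the result with a multiple of $1-\RI$. It then applies
the composition rule for the entropy of independent variables, which makes
$VI_2$ an affine function of $H_2(V)$.

The shortest alternative that we can assemble from the literature drops the
entropies and starts from the classical formula (see~\cite[Section~2.2]{chacon})
\[
N(N-1)(1-\RI)=\sum_i|u_i|^2+\sum_j|v_j|^2-2\sum_{i,j}|u_i\cap v_j|^2 .
\]
To prove this formula, one counts the pairs kept together by $U_{GT}$, by $V$
and by both, and combines the three counts by inclusion--exclusion. One must
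also cancel the linear terms of the binomial coefficients, or else admit pairs
of an object with itself and rescale. The theorem then follows by
substituting~\eqref{eq:independent}, factoring the double sum and collecting
the terms in $1/c$.

Our proof replaces these steps by the computation of a single fraction. The
saving comes from looking only \emph{between} clusters. Put $s=\sum_i p_i^2$.
Inside a cluster of size $b\ge2$, the fraction of pairs that lie in one subset
is $(bs-1)/(b-1)$, which in general varies with $b$. Between two clusters, the
two objects are automatically distinct and the fraction is exactly $s$,
whatever the cluster sizes. These are the only pairs that a cut affects. Hence
the pairs inside clusters are never counted, and the starting value of the RI
is never computed.

\subsection{Independent versus Random Candidates}\label{subsec:random}

The remarks in this subsection are not needed for Theorem~\ref{thm:main}. They
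show how the same count recovers the known results for two random models.

First, suppose that the ground truth labels of the objects are drawn
independently with probabilities $p_i$, and independently of $V$. Compute $H_2$
from these probabilities. Each pair separated by $V$ is then separated by the
ground truth with probability $H_2/2$. So Equation~\eqref{eq:count} below holds
in expectation, with the same threshold $1$. This agrees with the expected RI
in~\cite[Section~2.3.2]{sundqvist}.

Second, fix $U_{GT}$ and let $V$ be a uniformly random balanced partition with
$c$ clusters. Each pair is cut with probability $\theta=(N-N/c)/(N-1)$. The
ground truth separates $\frac12\sum_i|u_i|(N-|u_i|)=N^2H_2/4$ pairs. The
expected gain in agreements over the single cluster is therefore
\[
\theta\left(2\cdot\frac{N^2H_2}{4}-\binom N2\right)
=\frac{\theta N^2}{2}\Bigl(H_2-1+\frac1N\Bigr).
\]
This is the criterion of~\cite{gosgens}, and its threshold is $1-1/N$. For a
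ground truth with two equal subsets, the expected RI thus increases strictly
with $c$, whereas Theorem~\ref{thm:main} gives exact neutrality. The result for
randomly permuted candidates is therefore a different statement from
Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conclusions}

The theorem of Lei et al.\ follows from one fact: a candidate that is
independent of the ground truth is right about exactly the fraction $H_2/2$ of
the pairs it separates. Separating more pairs raises the RI when this fraction
exceeds one half, lowers it when the fraction is below one half, and has no
effect otherwise. Quadratic entropy enters only as the name of twice this
fraction.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{\textbf{Proof of Theorem~\ref{thm:main}}}
Start from the single cluster $\{S\}$ and cut it into the clusters of a
candidate $V$. Only the $d(V)$ pairs separated by $V$ change status. Such a
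pair stops being an agreement if it lies in one subset of $U_{GT}$, and becomes
an agreement otherwise.

Between two different clusters $v$ and $w$ there are $|v||w|$ pairs.
By~\eqref{eq:independent}, exactly $\sum_i(p_i|v|)(p_i|w|)$ of them lie in one
subset, which is the fraction $s=\sum_i p_i^2$. So $s\,d(V)$ agreements are
lost in all, and $(1-s)\,d(V)$ are gained. Since $1-2s=H_2(U_{GT})-1$
by~\eqref{eq:entropy},
\begin{equation}\label{eq:count}
A(V)=A(\{S\})+\bigl(H_2(U_{GT})-1\bigr)\,d(V).
\end{equation}

If $V$ is balanced with $c$ clusters, each object is separated from $N-N/c$
others, so $d(V)=\frac12N(N-N/c)$ increases strictly with $c$. As $A(\{S\})$
does not depend on $V$, the three assertions follow. Example~1 realizes all
three cases.\hfill$\square$

\paragraph{\textbf{Proof of Corollary~\ref{cor:unbalanced}}}
Equation~\eqref{eq:count} was obtained without using balance. Apply it to $V'$
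and to $V$, subtract, and divide by $\binom N2$.\hfill$\square$

\end{document}
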